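# Work and Time in Surrogate-based Distributed Optimisation of Convex Black-box Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the cost of black-box optimisation scales in a network of $N$ agents. Agent $i$ has a convex 1-Lipschitz cost on the unit ball of dimension $d_i\le d$, and a known convex constraint couples the agents. Evaluations are exact, communication and computation are free, and the target is an average error $\epsilon$ per agent. Three results are proved for randomised methods. First, agent $i$ needs only $O(d_i^2\log(2N)\log^2(1/\epsilon))$ evaluations. At high accuracy this is, up to logarithms, what it would need on its own. Second, a different surrogate method finishes within $O(d^{11/4}\epsilon^{-1/2}\log(d/\epsilon))$ rounds of simultaneous evaluations, for every $N$ and without smoothness or strong convexity. The standard guarantee for splitting methods is of order $1/\epsilon$. Third, for fixed $d\ge5$ and $a<\frac12-\frac3{d+2}$, some networks of size polynomial in $1/\epsilon$ require $\Omega(\epsilon^{-a})$ rounds. Hence the optimal exponent of the running time tends to $1/2$ as $d$ grows.

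**Key words:** Distributed algorithms, black-box functions, surrogate models, evaluation complexity, lower bounds.

## 1 Introduction

When the local costs of a multi-agent system come from simulations or experiments, evaluations dominate every other expense. Li, Dong, Liang and Ding [1] proposed a framework for this situation. Each agent fits a surrogate, the network solves an auxiliary problem built from the surrogates, and every agent evaluates its cost at the solution. Their convergence argument uses density of the samples and gives no evaluation budget. It leaves open how many evaluations each agent must make, which we call its *work*, and how many rounds of simultaneous evaluations are needed, which we call the *time*.

For one convex function of $n$ variables, the answer is known up to logarithms. Protasov [2] gave a method using $O(n^2\log(n+1)\log(1/\epsilon))$ values. Nearly quadratic lower bounds were recently proved for deterministic [3] and randomised methods [4], and smooth functions are treated in [5]. In a large network, however, each cost typically involves few of the variables. One would like the local dimension, rather than the total dimension, to govern the expense.

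The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan and Ye [6]. They minimise a sum of functions of $d_i$ variables with $\tilde O(\sum_i d_i)$ sequential subgradient calls. They suggest thinking of this as $\tilde O(d_i)$ calls per function, but their theorem bounds only the total. As for time, the alternating direction method of multipliers (ADMM) [7] uses $O(1/\epsilon)$ parallel proximal steps [8]. Interior-point decomposition [9] converges faster in $\epsilon$, but it uses explicit barriers and its iteration bound grows with $N$. The lower bounds for parallel and proximal methods in [10, 11] use functions whose dimension grows with $1/\epsilon$, so they do not apply to low-dimensional agents.

Three difficulties arise. The region that matters to an agent moves whenever the others learn something, so one agent may be asked to start again many times. Next, the kinks of nonsmooth costs obstruct the usual acceleration. Finally, a lower bound has to hide a long sequential computation in functions of a few variables, which all agents explore at once.

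This work addresses each difficulty.

- **Work (Theorem 1).** A per-agent bound is obtained by smoothing an agent's surrogates more heavily each time it is queried. The pair of inner and outer models follows [6], the smoothing is that of the entropic barrier [12], and the reweighting is in the spirit of Clarkson [13].
- **Time (Theorem 2).** ADMM is restarted with penalty matrices proportional to the inverse *square roots* of covariance matrices computed from the surrogates. This changes the rate from $1/T$ to $1/T^2$. Bounded variables have been used, by different means, to lengthen interior-point steps for unit-capacity flows [14].
- **Lower bound (Theorem 3).** Small cuts are hidden in second-order cones, at locations given by a random labelling akin to a tree code [15].

To our knowledge, all three results are new. Together they show that separate surrogates make each agent's work almost independent of the network. They also show that any scheme in which all agents evaluate at every iteration, such as that of [1], can need polynomial work where polylogarithmic work suffices.

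Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 contains the algorithms and proofs. Section 5 gives an illustration, and Section 6 concludes.

*Notation:* $B^n$ is the closed Euclidean unit ball of $\mathbb R^n$, $\|u\|_M^2=u^TMu$, and $[m]=\{1,\dots,m\}$. The subscript $i$ denotes the block of agent $i$. Logarithms are natural unless a base is shown, and $\tilde O$ hides logarithmic factors.

## 2 Preliminaries

### 2.1 Smoothed Conjugates

For a convex 1-Lipschitz function $h:B^n\to\mathbb R$ and $\mu>0$, define

$$h^*(y)=\max_{u\in B^n}\{y^Tu-h(u)\},\qquad h^*_\mu(y)=\mu\log\Big(\frac1{\operatorname{vol}B^n}\int_{B^n}e^{(y^Tu-h(u))/\mu}\,du\Big).$$

The Lipschitz condition gives $h(u)=\max_{v\in B^n}\{v^Tu-h^*(v)\}$ on $B^n$. The probability law on $B^n$ with density proportional to the integrand is called the *Gibbs law* of $(h,y,\mu)$. The function $h_\mu^*$ is smooth and convex, and its gradient is the mean of this law.

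**Lemma 1 ([16])** *Let $U$ have a log-concave density on $\mathbb R^n$, and let $a$ be a nonconstant affine function. Then $\Pr(a(U)\ge\mathbb E a(U))\ge1/e$, and the density of $a(U)$ is at most the reciprocal of its standard deviation.*

**Lemma 2** *Let the Gibbs law of $(h,y,\mu)$ have mean $\bar u$ and covariance $S^2$, where $S\succ0$.*

*(a) $h^*_\mu(y)$ is nonincreasing in $h$ and in $\mu$. For $0<r\le1$,*
$$h^*(y)-2r(1+\|y\|)-\mu n\log(1/r)\le h^*_\mu(y)\le h^*(y).$$

*(b) For every $\xi\in B^n$,*
$$h(\xi)-y^T\xi+h^*(y)\ge\tfrac\mu2\|S^{-1}(\xi-\bar u)\|-2n\mu.$$

*(c) If $\|S^{-1}(p-\bar u)\|\le1/10$, then $p\in B^n$. If also an affine function $\ell$ satisfies $\ell(p)-y^Tp+h^*(y)\ge7n\mu$, then replacing $h$ by $\max(h,\ell)$ lowers $h^*_\mu(y)$ by at least $\mu/10$.*

**Proof:** Put $\phi(u)=(h(u)-y^Tu+h^*(y))/\mu$. This convex function attains its minimum $0$ at some point $u^*$. Let $U$ follow the Gibbs law, whose density is proportional to $e^{-\phi}$.

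(a) Monotonicity in $\mu$ is the monotonicity of $L^p$ norms on a probability space. For the lower bound, restrict the integral to $(1-r)u^*+rB^n$. The other claims are immediate.

(b) Let $\theta=1/(\phi(\xi)+2n)$ and $U'=(1-\theta)U+\theta\xi$. Convexity gives $\phi(U')\le\phi(U)+\theta\phi(\xi)$. Hence the density of $U'$ is at most $(1-\theta)^{-n}e^{\theta\phi(\xi)}\le e$ times that of $U$. For every vector $w$,
$$\theta^2\big(w^T(\xi-\bar u)\big)^2\le\mathbb E\big(w^T(U'-\bar u)\big)^2\le e\|Sw\|^2.$$
Thus $\theta\|S^{-1}(\xi-\bar u)\|\le2$, which is the claim.

(c) By Lemma 1, every affine $a$ satisfies $\Pr(a(U)\ge a(p))\ge1/e-1/10$. In particular, no hyperplane strictly separates $p$ from $B^n$.

Next, $\phi((u+u^*)/2)\le\phi(u)/2$, so a change of variables gives $\mathbb Ee^{\phi(U)/2}\le2^n$. Therefore $\Pr(\phi(U)>6n)\le2^ne^{-3n}<1/10$.

Take $a(u)=(\ell(u)-y^Tu+h^*(y))/\mu$. Then $a(U)-\phi(U)\ge1$ with probability at least $1/e-1/5$. The integral is thus multiplied by at most $1-(1/e-1/5)(1-1/e)<e^{-1/10}$. ∎

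### 2.2 Affine Minorants from Function Values

The next construction is a finite-difference argument of the kind used in [17].

**Lemma 3** *Let $f:B^n\to\mathbb R$ be convex and 1-Lipschitz, let $u\in B^n$, and let $\delta,\zeta>0$. With $n+1$ evaluations one can find a 1-Lipschitz affine function $\ell$ such that, with probability at least $1-\zeta$,*
$$\ell\le f\ \text{ on }B^n,\qquad \ell(u)\ge f(u)-\delta.$$

**Proof:** Draw $u'$ uniformly from a cube of side $r$ that lies in the interior of $B^n$ and within distance $\delta/4$ of $u$. Almost surely, the quotient $(f(u'+te_j)-f(u'))/t$ lies between $\partial_jf(u')$ and $\partial_jf(u'+te_j)$. Integration along the $j$th coordinate shows that these derivatives differ by at most $2t/r$ in expectation.

Let $w$ be the projection onto $B^n$ of the vector of quotients. For small enough $t$, Markov's inequality gives $\|w-\nabla f(u')\|\le\delta/4$ with probability at least $1-\zeta$. Then $\ell(v)=f(u')+w^T(v-u')-\delta/2$ has both properties. ∎

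This operation is called a *$\delta$-probe at $u$*. Its cost does not depend on $\zeta$. We therefore analyse the algorithms assuming that all probes succeed. Stopping at the stated budget and taking a union bound gives any prescribed success probability below one.

## 3 Problem Formulation

The network has to solve
$$F^\star=\min_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^Nf_i(x_i),\qquad x_i\in\mathbb R^{d_i},\quad d_i\le d. \tag{1}$$

**Assumption 1** *The set $X\subseteq\mathcal B=\prod_iB^{d_i}$ is nonempty, compact, convex and known.*

**Assumption 2** *Each $f_i:B^{d_i}\to\mathbb R$ is convex and 1-Lipschitz, and is accessible only through exact evaluations.*

For $0<\epsilon\le1/2$, a point $x\in X$ is an *$\epsilon$-solution* if $F(x)-F^\star\le\epsilon N$. In one *round*, each agent may evaluate its cost at one point of its ball, chosen using everything the network has seen. The *work* of an agent is its number of evaluations, and the *time* is the number of rounds.

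**Remark 1** A consensus problem $\min_{z\in\Omega}\sum_if_i(A_iz)$ with known $A_i$ has the form (1) after normalisation, with $X=\{(A_1z,\dots,A_Nz):z\in\Omega\}$. The problem in [1] is the case $A_i=I$. As in [1], auxiliary problems that involve only known functions are solved to convergence between evaluations. Their communication and arithmetic are not counted.

## 4 Main Results

We first bound the work of every agent, then the time, and finally prove the lower bound.

### 4.1 Work of Each Agent

Agent $i$ keeps two surrogates on its ball, $h_i\le f_i$ and $g_i\le f_i^*$. Both are maxima of 1-Lipschitz affine functions. A $\delta$-probe at $u$ that returns $\ell$ adds the piece $\ell$ to $h_i$ and the piece $v\mapsto v^Tu-\ell(u)-\delta$ to $g_i$.

Let $\sigma(y)=\min_{x\in X}y^Tx$. For $(x,y)\in X\times\mathcal B$, define
$$\mathcal G(x,y)=\sum_i\big[g_i^*(x_i)+h_i^*(y_i)\big]-\sigma(y).$$
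Since $g_i^*\ge f_i$ on the ball and $\sum_ih_i^*(y_i)\ge\sigma(y)-F^\star$, we have
$$\mathcal G(x,y)\ge F(x)-F^\star\ge0. \tag{2}$$
Let $\mathcal G_\mu$ be the same expression with both conjugates of agent $i$ smoothed at level $\mu_i$. Put $\Lambda=30+\log(1/\epsilon)$ and $\delta=\epsilon/(120d)$.

---
**Algorithm 1** Infill with balanced work.

*Initialisation:* every agent makes a $\delta$-probe at $0$. Set $\Gamma=3N$.

*Phase:* set $\mu_i=\Gamma/(120Nd_i)$ and repeat the following steps.

1. Find a minimiser $(x,y)$ of $\mathcal G_\mu$ on $X\times\mathcal B$.
2. Each agent computes the Gibbs means $u_i$ of $(h_i,y_i,\mu_i)$ and $v_i$ of $(g_i,x_i,\mu_i)$, and
$$E_i=h_i^*(y_i)+g_i^*(x_i)+u_i^Tv_i-u_i^Ty_i-v_i^Tx_i.$$
3. Each agent with $E_i>15d_i\mu_i$ makes a $\delta$-probe at $u_i$ and multiplies $\mu_i$ by $1+1/(40\Lambda d_i)$. If there is no such agent, the phase ends.

*After each phase,* halve $\Gamma$. Return $x$ if $\Gamma\le\epsilon N$, and otherwise start a new phase.

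---

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-solution with any prescribed probability below one. The work of every agent $i$ is*
$$O\big(d_i^2\log(2N)\log^2(1/\epsilon)\big).$$

**Proof:** We show by induction that $\min\mathcal G\le\Gamma$ at the start of each phase. After initialisation, $\mathcal G(x,0)\le(2+\delta)N\le3N$. Fix a phase, and write $\Psi=\min\mathcal G_\mu$ and $V=\sum_id_i\mu_i$.

*Every probe makes progress.* Suppose that agent $i$ probes and obtains $\ell$. The two numbers
$$\ell(u_i)-y_i^Tu_i+h_i^*(y_i),\qquad \big(v_i^Tu_i-\ell(u_i)-\delta\big)-x_i^Tv_i+g_i^*(x_i)$$
have sum $E_i-\delta\ge14d_i\mu_i$. One of them is at least $7d_i\mu_i$, so Lemma 2(c) shows that $\mathcal G_\mu(x,y)$ falls by at least $\mu_i/10$. Raising $\mu_i$ cannot increase $\mathcal G_\mu$, and it increases $4\Lambda V$ by exactly $\mu_i/10$. Hence $\Psi+4\Lambda V$ does not increase during the phase.

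*No agent probes often.* We have $d_i\mu_i\ge\epsilon/120$. Lemma 2(a) with $r=\epsilon/120$, together with (2), gives $\Psi\ge-2\Lambda V$. At the start of the phase, $\Psi\le\Gamma$ and $V=\Gamma/120$. Consequently $2\Lambda V\le\Gamma+\Lambda\Gamma/30$ throughout, and so
$$V\le\Gamma/30. \tag{3}$$
Each $\mu_i$ therefore grows by a factor of at most $4N$. Thus agent $i$ makes at most $80\Lambda d_i\log(4N)$ probes in the phase, and the phase ends.

*The gap halves.* The vectors $u_i$ and $v_i$ are the gradients of the smoothed conjugates. Optimality of $x$ gives $\sigma(v)=v^Tx$. Optimality of $y$, tested at $v\in\mathcal B$, gives $u^T(v-y)\ge\sigma(v)-\sigma(y)$. Together these imply $\mathcal G(x,y)\le\sum_iE_i$. At the end of the phase, (3) yields $\mathcal G(x,y)\le15V\le\Gamma/2$.

This closes the induction, and (2) shows that the output is an $\epsilon$-solution. There are $\lceil\log_2(3/\epsilon)\rceil$ phases, and a probe costs $d_i+1$ evaluations. ∎

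**Remark 2** A single convex 1-Lipschitz function on $B^n$ requires $\Omega(n^2/\log(n+1))$ evaluations for error $c/\sqrt n$, even with randomisation [3, 4]. Take $X=\mathcal B$ and set all costs but $f_i$ to zero. For $\epsilon\le c/(N\sqrt{d_i})$, this shows that Theorem 1 is optimal for each agent up to logarithmic factors.

### 4.2 Time of the Network

Algorithm 1 may activate only one agent per iteration. We now keep all agents busy. By adding dummy variables, assume that $d_i=d$.

For a primal point $\xi$, a dual point $\nu$, a matrix $M\succ0$ and a vector $c$, define
$$\Phi(M,c)=\tfrac12\|M\xi+\nu-c\|^2_{M^{-1}}. \tag{4}$$
This function is jointly convex in $(M,c)$, because $(w,M)\mapsto w^TM^{-1}w$ is jointly convex. The following lemma replaces the proximal step of ADMM by one that also returns a new metric.

**Lemma 4** *Let $f:B^d\to\mathbb R$ be convex and 1-Lipschitz. Given $M\succ0$, $c\in\mathbb R^d$ and $0<\mu\le1$, put*
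$$\lambda=\big(\mu/(80\sqrt d)\big)^{1/2},\qquad R=1+\|M\|+\|c\|.$$
*With $O(d^2\log(4R/\mu))$ evaluations one can find $x\in B^d$, $W\succ0$ and $w\in\mathbb R^d$ with the following properties. First, $\|W\|,\|w\|\le1+1/(4\lambda)$. Second, with $y=c-Mx$, all $\xi,\nu\in B^d$ satisfy*
$$f(\xi)+f^*(\nu)-y^T\xi-(\nu-y)^Tx\ \ge\ \lambda\,\Phi(W,w)-11d\mu. \tag{5}$$

**Proof:** Let $q(u)=\frac12u^TMu-c^Tu$ and $p^\star=\min_{B^d}(f+q)$. All probes are $\mu$-probes, and $h$ is the maximum of the affine functions obtained so far.

*Step 1: an initial surrogate.* Apply the centre-of-gravity method, starting from $B^d$. Probe at the centroid $u_t$ to obtain $\ell_t$, and keep the points where $\ell_t+q<(\ell_t+q)(u_t)$. The retained set is convex and omits the centroid. By Lemma 1, its volume is at most $1-1/e$ times the previous volume.

Put $r=\mu/(2R)$. After $O(d\log(4R/\mu))$ probes, the volume is less than $r^d\operatorname{vol}B^d$. Let $u^\circ$ minimise $h+q$. Some point $u$ of $(1-r)u^\circ+rB^d$ was discarded, at step $t$ say. Since $h+q$ varies by at most $2R$ on the ball,
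$$\min(h+q)+\mu\ge(h+q)(u)\ge(\ell_t+q)(u_t)\ge p^\star-\mu.$$

*Step 2: validation.* Let $y$ attain
$$\Psi=\min_{y\in\mathbb R^d}\big\{h^*_\mu(y)+\tfrac12\|c-y\|^2_{M^{-1}}\big\}.$$
Let $x$ and $S^2$ be the mean and covariance of the Gibbs law of $(h,y,\mu)$. Stationarity gives $y=c-Mx$, so $1+\|y\|\le R$. At the $2d$ points $p=x\pm Se_j/10$, evaluate $f$ and test whether
$$f(p)-y^Tp+h^*(y)\le8d\mu. \tag{6}$$
If a test fails, probe at one failing point and repeat Step 2. By Lemma 2(c), this lowers $\Psi$ by at least $\mu/10$.

Without smoothing, the minimum defining $\Psi$ would equal $-\min(h+q)$, by Fenchel duality. Hence $\Psi\le-p^\star+2\mu$ initially. Lemma 2(a) gives $\Psi\ge-p^\star-\mu-\mu d\log(1/r)$ at all times. Step 2 is therefore repeated $O(d\log(4R/\mu))$ times, at a cost of $O(d)$ evaluations each.

*Step 3: the square-root metric.* Once all tests pass, (6) gives
$$f^*(\nu)-h^*(y)-(\nu-y)^Tx\ge\frac{\|S(\nu-y)\|}{10\sqrt d}-8d\mu.$$
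Add the inequality of Lemma 2(b) and use $f\ge h$. The left side of (5) is then at least
$$\frac\mu2\|S^{-1}(\xi-x)\|+\frac{\|S(\nu-y)\|}{10\sqrt d}-10d\mu. \tag{7}$$

Let $\hat y$ be the projection of $y$ onto $B^d$ in the norm $\|S\cdot\|$, so that $\|S(\nu-\hat y)\|\le\|S(\nu-y)\|$. Put $P=S+\mu I$. Both $\xi-x$ and $\nu-\hat y$ have length at most 2. The Cauchy–Schwarz inequality therefore gives
$$\|\xi-x\|^2_{P^{-1}}\le2\|S^{-1}(\xi-x)\|,\qquad \|\nu-\hat y\|_P^2\le2\|S(\nu-y)\|+4\mu.$$

Set $W=\frac\mu{4\lambda}P^{-1}$ and $w=Wx+\hat y$. These obey the stated norm bounds, and $\lambda W^{-1}=P/(20\sqrt d)$. Thus (7) is at least
$$\lambda\big(\|\xi-x\|_W^2+\|\nu-\hat y\|^2_{W^{-1}}\big)-11d\mu\ \ge\ \lambda\Phi(W,w)-11d\mu.\qquad∎$$

In the next algorithm, local vectors are stacked and local matrices are arranged block-diagonally.

---
**Algorithm 2** Splitting with square-root metrics.

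*Initialisation:* set $M=I$, $c=0$ and $J=\lceil\log_4(23d/\epsilon)\rceil$.

*Phase $s=0,\dots,J$:* set $\mu_s=4^{-s}$, $\lambda_s=(\mu_s/(80\sqrt d))^{1/2}$ and $T_s=\lceil4/\lambda_s\rceil$. Repeat the following steps $T_s$ times.

1. All agents apply Lemma 4 simultaneously to $(f_i,M_i,c_i,\mu_s)$, obtaining $x,y,W,w$.
2. The network finds $z=\arg\min_{z'\in X}\{y^Tz'+\frac12\|z'-x\|_M^2\}$.
3. Set $c=Mz+y$.

*After each phase,* let $\bar z_s$ be the average of its points $z$. Replace $(M,c)$ by the average of its pairs $(W,w)$.

*Output:* $\hat x=\sum_s8^s\bar z_s\big/\sum_s8^s$.

---

**Theorem 2** *Under Assumptions 1 and 2, Algorithm 2 returns an $\epsilon$-solution with any prescribed probability below one. For every $N$, it makes $O(d^{3/4}\epsilon^{-1/2})$ weighted projections onto $X$, and its time is*
$$O\big(d^{11/4}\epsilon^{-1/2}\log(d/\epsilon)\big).$$

**Proof:** Fix a minimiser $\xi$ of (1) and any $\nu\in\mathcal B$, and use these points in (4). Define the affine function
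$$H(z)=\nu^Tz-\sum_if_i^*(\nu_i)-F^\star.$$

Consider one iteration. Let $c=Mx+y$ be its initial state and $c^+=Mz+y$ its final state. Let $L$ be the sum over the agents of the left side of (5). Step 2 gives $(y+M(z-x))^T(z-\xi)\le0$. Therefore
$$\begin{aligned}
H(z)+L&=(\nu-y)^T(z-x)+y^T(z-\xi)\\
&\le(z-x)^T\big(\nu-y+M(\xi-z)\big)\\
&=(c^+-c)^TM^{-1}(M\xi+\nu-c^+)\\
&\le\Phi(M,c)-\Phi(M,c^+).
\end{aligned}$$

Let $\Phi_s$ be the value of $\Phi(M,c)$ at the start of phase $s$, and $\Phi_{J+1}$ its value after the last replacement. Average the inequality over phase $s$, and use (5) and the joint convexity of $\Phi$. This yields
$$H(\bar z_s)+\lambda_s\Phi_{s+1}\le\frac{\lambda_s}4\Phi_s+11dN4^{-s}. \tag{8}$$

Since $\lambda_s/4=\lambda_{s-1}/8$, the potentials telescope when (8) is multiplied by $8^s$ and summed. Using $\Phi_0\le2N$ and $\lambda_0\le1$, we obtain
$$\sum_{s=0}^J8^sH(\bar z_s)\le\frac N2+22dN2^J.$$
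Hence $H(\hat x)\le23dN4^{-J}\le\epsilon N$. The algorithm does not depend on $\nu$, and the maximum of $H(\hat x)$ over $\nu\in\mathcal B$ is $F(\hat x)-F^\star$. So $\hat x$ is an $\epsilon$-solution.

The number of iterations is $\sum_sT_s=O(2^Jd^{1/4})=O(d^{3/4}\epsilon^{-1/2})$. At the start of a phase, $\|M_i\|$ and $\|c_i\|$ are $O(1/\lambda_J)$. Each iteration changes $c_i$ by $M_i(z_i-x_i)$, which has length at most $2\|M_i\|$. Thus $R/\mu_s$ is polynomial in $d/\epsilon$, and Step 1 takes $O(d^2\log(d/\epsilon))$ rounds. ∎

**Remark 3** For an exact proximal step, the left side of (5) is only guaranteed to be nonnegative. Lemma 4 pays a bias of order $\mu$ and gains a quadratic term of weight $\sqrt\mu$ in the primal and dual variables at once. This is why $\mu^{-1/2}$ iterations suffice for accuracy of order $\mu$.

### 4.3 A Lower Bound on the Time

In view of Theorem 1, one might expect polylogarithmic time for fixed $d$. This fails already for five variables per agent.

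**Theorem 3** *There is an absolute constant $A$ with the following property. For integers $d\ge5$ and $m\ge2$, put*
$$b=32(Am^3\log m)^{2/(d-4)},\qquad \epsilon=(70mb)^{-2}.$$
*There is a polytope $X$ satisfying Assumption 1, for $N=O(m^3b^2\log(mb))$ agents of dimension $d$, such that the following hold for every randomised method with time less than $m$ and output $\hat x\in X$.*

*(a) For some costs satisfying Assumption 2, $\hat x$ fails to be an $\epsilon$-solution with probability greater than $1/2$.*

*(b) For some $\epsilon$-strongly convex and $(1+\epsilon)$-smooth costs, $F(\hat x)-F^\star>\epsilon\,(\operatorname{diam}X)^2/4$ with probability greater than $1/2$.*

**Proof:** Let $A_1$ be a large absolute constant, chosen before $A$. Set
$$\eta=1/b,\qquad Q=\lceil96mb\rceil,\qquad G=\lceil A_1mb\log(mb)\rceil,\qquad K=4m^2G.$$
Arrange $N=mGQ$ agents in $m$ layers, each consisting of $G$ groups of $Q$ agents.

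*Step 1: cones with hidden cuts.* For a unit vector $\theta\in\mathbb R^{d-1}$, define
$$C=\{(t,u)\in\mathbb R\times\mathbb R^{d-1}:\|u\|\le t\},\qquad C(\theta)=\{(t,u)\in C:\theta^Tu\le(1-\eta)t\}.$$

By volume comparison, $B^{d-2}$ contains at least $(32\eta)^{-(d-2)/2}$ points at mutual distance at least $4\sqrt{2\eta}$. Lifting them to a hemisphere preserves this separation. Moreover,
$$(32\eta)^{-(d-2)/2}=(b/32)Am^3\log m\ge K$$
for large $A$, because $\log(mb)=O(\log A+\log m)$. Choose $K$ of the lifted points and call them $\theta_{1,0},\dots,\theta_{K,0}$. For each $k$, choose a unit vector $\theta_{k,1}$ with $\theta_{k,0}^T\theta_{k,1}=1-\eta$.

Say that a point *sees* $k$ if its projection $(t,u)$ onto $C$ lies outside $C(\theta_{k,0})\cap C(\theta_{k,1})$. In that case $u/\|u\|$ is at distance less than $\sqrt{2\eta}$ from one of these two directions, and hence less than $2\sqrt{2\eta}$ from $\theta_{k,0}$. So a point sees at most one index. If it does not see $k$, its distances to $C$, $C(\theta_{k,0})$ and $C(\theta_{k,1})$ are equal.

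*Step 2: a public labelling.* Let $\mathcal A=[Q]\times[K]$. A *scenario* is a word $\omega\in\mathcal A^m$. In every group it determines an address $(q,k)\in\mathcal A$ and a bit $s$, as follows.

- In layer 1 the address is $(1,1)$.
- In layer $j\ge2$ the address is $\pi(\omega_{j-1})$. Here $\pi$ is a permutation of $\mathcal A$ attached to the group and to the prefix $\omega_{\le j-2}$.
- In layer $j$ the bit is attached to the group and to the prefix $\omega_{\le j}$.

Agent $q$ of the group is said to be *selected*. If $\omega$ and $\omega'$ first differ at position $j$, they have the same addresses up to layer $j$ and the same bits before layer $j$. We claim that the permutations and bits can be fixed so that every such pair also satisfies:

(i) their bits differ in at least $G/4$ groups of layer $j$;

(ii) they select the same agent in at most $G\eta/16$ groups of all later layers together.

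Choose all permutations and bits independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $e^{-G/8}$. In a later group, the two addresses come either from independent permutations or from one permutation at distinct arguments. The selected agents thus coincide with probability at most $1/Q$, independently across groups. The expected number of coincidences is at most $mG/Q\le G\eta/96$. By Chernoff's bound, (ii) fails with probability at most $2^{-G\eta/16}$.

There are at most $(QK)^{2m}$ pairs, where $\log(QK)=O(\log A_1+\log(mb))$. Since $G\eta\ge A_1m\log(mb)$, a union bound proves the claim for large $A_1$.

*Step 3: the instances.* Fix such a labelling. For an agent $i$ selected by $\omega$, with address $(q,k)$ and bit $s$, put
$$Z_i^\omega=\tfrac12(1,\theta_{k,s}),\qquad C_i^\omega=C(\theta_{k,1-s}).$$
For every other agent put $Z_i^\omega=0$ and $C_i^\omega=C$. Then $Z_i^\omega\in C_i^\omega$ for all $i$.

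Let $X$ be the convex hull of all the points $Z^\omega$. It does not depend on the true scenario. In scenario $\omega$, the costs for (a) and (b) are, respectively,
$$f_i(x_i)=\operatorname{dist}(x_i,C_i^\omega),\qquad f_i(x_i)=\tfrac12\operatorname{dist}(x_i,C_i^\omega)^2+\tfrac\epsilon2\|x_i\|^2.$$
They have the required regularity.

*Step 4: an accurate output identifies the scenario.* Write $x_i=(t_i,u_i)$, and define the linear function
$$\chi^\omega(x)=\sum_{i\text{ selected by }\omega}\big[\theta_{k,1-s}^Tu_i-(1-\eta)t_i\big],$$
where $k$ and $s$ are the labels of agent $i$ under $\omega$. Then $\chi^\omega(Z^\omega)=0$.

Suppose that $\omega'$ first differs from $\omega$ at position $j$, and consider $\chi^\omega(Z^{\omega'})$. Earlier layers contribute $0$. A group of layer $j$ contributes $\eta/2$ if the bits differ, and $0$ otherwise. A later group contributes at least $-1$ if the selected agents coincide, and $0$ otherwise. By (i) and (ii),
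$$\chi^\omega(Z^{\omega'})\ge G\eta/16.$$

For each $x\in X$, fix one representation as a convex combination of the points $Z^{\omega'}$. Say that $x$ *identifies* $\omega$ if $Z^\omega$ has weight greater than $1/2$. A point identifies at most one scenario. If $x$ does not identify $\omega$, then $\chi^\omega(x)\ge G\eta/32$. Each summand of $\chi^\omega$ is $\sqrt2$-Lipschitz and nonpositive on $C_i^\omega$, so
$$\sum_{i\text{ selected by }\omega}\operatorname{dist}(x_i,C_i^\omega)>\frac G{48b}. \tag{9}$$

In case (a), $F^\star=0$. Since $Q\le97mb$, we have $\epsilon N<G/(48b)$, and $x$ is not an $\epsilon$-solution.

In case (b), there are $mG$ selected agents. By (9) and the Cauchy–Schwarz inequality,
$$F(x)\ge\frac{G}{4608\,mb^2}\ge\epsilon mG.$$
Also $\|Z^{\omega'}\|^2=mG/2$ for every $\omega'$. Hence $F^\star\le\epsilon mG/4$ and $(\operatorname{diam}X)^2\le2mG$, so $F(x)-F^\star>\epsilon(\operatorname{diam}X)^2/4$.

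In both cases, success requires that $\hat x$ identify $\omega$.

*Step 5: one layer is learnt per round.* Fix the random seed of the method and draw $\omega$ uniformly. Consider a modified run in which, during round $t$, all agents in layers beyond $t$ answer as if their cone were $C$. The costs in layer $j$ depend only on $\omega_{\le j}$. By induction, the queries of round $t$ in the modified run depend only on $\omega_{\le t-1}$. Its output depends only on $\omega_{\le m-1}$, and so identifies $\omega$ with probability at most $1/(QK)$.

Consider round $t$ and a group in a layer $j>t$. Given $\omega_{\le j-2}$, the queries of this round in the modified run are fixed, while the address $(q,k)$ is uniform on $\mathcal A$. The query of agent $q$ therefore sees $k$ with probability at most $1/K$.

Unless this happens in some round and group, the true and modified runs coincide. The success probability is thus at most
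$$\frac{m^2G}K+\frac1{QK}<\frac12.$$
Averaging over the seed shows that the same bound holds for some fixed $\omega$. ∎

Let $\mathcal T(d,\epsilon)$ be the least time within which a randomised method finds an $\epsilon$-solution with probability at least $2/3$ on every network satisfying Assumptions 1 and 2.

**Corollary 1** *For fixed $d\ge5$ and $a<\frac12-\frac3{d+2}$, as $\epsilon\to0$,*
$$\Omega(\epsilon^{-a})\le\mathcal T(d,\epsilon)\le O\big(\epsilon^{-1/2}\log(1/\epsilon)\big).$$
*For $d=\lceil\log(1/\epsilon)\rceil$, $\mathcal T(d,\epsilon)$ equals $\epsilon^{-1/2}$ up to polylogarithmic factors. Both lower bounds hold on networks of size polynomial in $1/\epsilon$.*

**Proof:** The upper bounds follow from Theorem 2. For fixed $d$, apply Theorem 3(a) with the largest $m$ such that $(70mb)^{-2}\ge\epsilon$, and note that $(mb)^2=m^{2(d+2)/(d-4)+o(1)}$. If $d\ge\log(1/\epsilon)$ and $m\le\epsilon^{-1/2}$, then $b$ is bounded by an absolute constant. In that case $m$ can be taken of order $\epsilon^{-1/2}$. ∎

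**Remark 4** In terms of network size, Theorem 3 forces time $\Omega(N^a)$ for fixed $d\ge5$ and every $a<\frac13-\frac4{3d}$. If all agents evaluate in every round, the same bound applies to their work, whatever the surrogate and infill rule. Algorithm 1 solves the same instances with $O(\log^3N)$ evaluations per agent.

**Remark 5** Part (b) concerns smooth and strongly convex local costs, the regularity assumed in [1]. With $\kappa=(1+\epsilon)/\epsilon$, it gives time $\Omega(\kappa^a)$ for fixed $d\ge5$ and $a<\frac12-\frac3{d+2}$. The accelerated projected gradient method [18] with finite differences reaches the same accuracy in time $O(d\sqrt\kappa)$. Thus, for large fixed $d$, surrogates can improve only slightly on its worst-case exponent in $\kappa$.

## 5 Illustrative Application

Consider a version of the vehicle-charging problem of [1] in which each of $N$ vehicles chooses a charging profile over $d$ time slots. Its convex cost comes from a battery simulator, and the known grid limits define $X$. For fixed $d$, and with subgradients and proximal steps computed from values, the guarantees are as follows.

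| Method | Work of the busiest agent | Time |
|---|---|---|
| Decomposable cutting planes [6] | $\tilde O(N)$ | $\tilde O(N)$ |
| ADMM with a fixed metric [8] | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ |
| Algorithm 1 | $\tilde O(1)$ | $\tilde O(N)$ |
| Algorithm 2 | $\tilde O(\epsilon^{-1/2})$ | $\tilde O(\epsilon^{-1/2})$ |

Algorithm 1 suits a vehicle with a limited simulation budget, while Algorithm 2 suits a large fleet with a deadline. These are worst-case bounds, and no numerical experiments are reported.

## 6 Conclusion

For convex Lipschitz black boxes with a known convex coupling, each agent can be limited to essentially the evaluations that its own dimension requires at high accuracy. By a different method, the network can finish in time of order $\epsilon^{-1/2}$, up to a logarithm and a polynomial in the local dimension. No smaller exponent is valid for all local dimensions. The results assume exact evaluations and exactly solved auxiliary problems. The exact time exponent for each fixed $d$, including the cases $d\le4$ not covered by the lower bound, is left open.
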